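\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rp}{\mathbb{R}^n_{>0}}
\newcommand{\one}{\mathbf{1}}

\title{How Far Can SDSOS Optimization Be Improved?\\
Scale-Invariant Limits for Conic Programs of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SDSOS optimization replaces the semidefinite program behind a sum of squares constraint by a second order cone program. We study how much any fixed conic program can gain over it when coefficients may have arbitrarily different magnitudes. An $n\times n$ positive semidefinite matrix has factor width at most $k$, for $2\le k\le n$, once its diagonal is multiplied by $(n-1)/(k-1)$. We prove that every inner approximation of the semidefinite cone built from finitely many convex cones of dimension at most $k(k+1)/2$ needs a multiplier of at least $\lfloor n/2\rfloor/(k-1)$. This holds whatever the cones are and however many are used. For second order cone programming and even $n$, the best multiplier is exactly $n/2$. For forms of any fixed degree, factor width $k$ is optimal in the same sense within a factor of six, provided that $k$ is at most a small multiple of the number of variables. We also identify the largest scale-invariant set of nonnegative polynomials with a given support that second order, exponential and power cones can describe. It consists of the polynomials that become sdsos on each orthant after a power substitution. This characterizes the sparse cones of nonnegative polynomials that are second order cone representable.
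\end{abstract}

\noindent\textbf{Key words.} Sum of squares optimization, nonnegative polynomials, second order cone programming, factor width, conic lifts, o-minimality.

\smallskip
\noindent\textbf{AMS subject classifications.} 90C22, 90C23, 90C25, 14P10, 05D10.

\section{Introduction}

How large must the constant $a$ be if a single second order cone program (SOCP) is to recognize that
\begin{equation}\label{eq:toy}
p(x)=(x_1+x_2+x_3)^2+a(x_1^2+x_2^2+x_3^2)
\end{equation}
is nonnegative, whatever the units in which $x_1,x_2,x_3$ are measured? More precisely, we want a set of nonnegative quadratic forms that is a projection of the feasible set of an SOCP and contains $p(\lambda_1x_1,\lambda_2x_2,\lambda_3x_3)$ for all $\lambda>0$. A $3\times3$ semidefinite constraint would handle every $a\ge0$. The sdsos test of Ahmadi and Majumdar~\cite{AM} handles $a\ge1$, and they showed that for $0<a<1$ no multiplier $(\sum_ix_i^2)^r$ makes $p$ pass it. We will see that the answer is $a\ge\sqrt2-1$.

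Behind this example is the question that motivates~\cite{AM}: which certificates of nonnegativity are cheaper than a sum of squares (sos) decomposition, and what is lost by using them? A polynomial is \emph{sdsos} if it is a sum of squares of binomials, or equivalently if it has a scaled diagonally dominant (sdd) Gram matrix. More generally, a matrix has \emph{factor width} at most $k$ if it is a sum of positive semidefinite (psd) matrices supported on $k\times k$ principal submatrices. The case $k=2$ gives the sdd matrices~\cite{BCPT}. These are particular ways of using small cones, and there might be far better ones. Ahmadi and Majumdar proposed quantifying the tradeoff between cost and accuracy. Ahmadi, Hall, Papachristodoulou, Saunderson and Zheng~\cite[Section IV]{AHPSZ} asked whether SDSOS is, in some reasonable sense, an optimal second order cone approximation of the sos cone.

We give two answers. The first concerns accuracy, measured by the number by which the diagonal of a psd Gram matrix must be multiplied before the certificate is sure to accept it. We compare factor width $k$ with all conic programs whose cones have dimension at most $k(k+1)/2$, the dimension of a $k\times k$ block. The cones are arbitrary, and there may be any finite number of them. For quadratic forms, no such program beats factor width $k$ by more than a factor of two. For forms of degree $2d$ in $n$ variables and $k\le c_dn$, none beats it by more than a factor of six (Theorem~\ref{thm:ratio}). For quadratic forms and $k=2$, the factor of two can be gained asymptotically (Theorem~\ref{thm:attain}).

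The second answer is exact. Among the scale-invariant sets of nonnegative polynomials with a given support that second order, exponential and power cones can describe, there is a largest one. It is obtained by applying the sdsos test to the polynomials $p(\pm x_1^q,\ldots,\pm x_n^q)$, where $q$ depends only on the support (Theorem~\ref{thm:largest}).

\subsection{Why ask for scale invariance?}

Changing the units of the variables does not affect whether a polynomial is nonnegative, sos or sdsos. A given polynomial can be rescaled before it is tested. In most applications, however, the coefficients are decision variables, as in the search for a Lyapunov function. Their magnitudes are not known when the program is written down, so one wants a guarantee that holds at all magnitudes.

This requirement also separates the effect of the type of cone from the effect of the size of the program. If error is measured relative to the trace, a large enough linear program (LP) reaches any prescribed accuracy. If it is measured relative to the diagonal, no number of small cones makes up for the lack of a large one.

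Our lower bounds therefore have two restrictions. They concern a set that is fixed in advance, and not a scheme that adapts the set to the instance. They also use an unbounded range of scales.

\paragraph{Organization of the paper.}
Section~\ref{sec:review} reviews conic lifts and earlier work. Section~\ref{sec:main} proves the two main theorems. Section~\ref{sec:apps} applies them to copositive programming, sparse polynomials, multiplier hierarchies and large blocks. Section~\ref{sec:improve} gives an SOCP that attains the lower bound, and Section~\ref{sec:concl} concludes.

\section{Review of conic lifts and their known limitations}\label{sec:review}

For a finite set $A\subset\N^n$, let $\R^A$ be the space of polynomials $\sum_{\alpha\in A}c_\alpha x^\alpha$. Products, quotients, powers and exponentials of vectors are taken entrywise, except that $x^\alpha$ denotes a monomial. For $\lambda\in\Rp$, the function $p_\lambda(x)=p(\lambda x)$ is a \emph{rescaling} of $p$. A set of polynomials is \emph{scale-invariant} if it is closed under rescaling. We write $[n]=\{1,\ldots,n\}$, and $\one_T$ is the indicator vector of $T\subseteq[n]$. Quadratic forms are identified with symmetric matrices.

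\begin{definition}
A set $K$ has a \emph{lift over} the finite-dimensional convex cones $C_1,\ldots,C_m$ if
$K=\pi((C_1\times\cdots\times C_m)\cap L)$
for an affine subspace $L$ and a linear map $\pi$. It has a \emph{lift with $k\times k$ blocks} if each $C_j$ can be taken to be a cone of psd matrices of order at most $k$.
\end{definition}

LP corresponds to $k=1$. SOCP corresponds to $k=2$, since every second order cone has a lift over three-dimensional ones~\cite{BN}.

We call the cones of a lift \emph{tame} if they are all definable in one o-minimal expansion of the real field. Semialgebraic cones are tame. So are exponential cones and power cones with real exponents, by Wilkie's theorem~\cite{Wilkie}. We use the following standard facts~\cite{vdD}.
\begin{itemize}
\item A point can be chosen definably from each member of a definable family of nonempty sets.
\item The members of a definable family of subsets of $\R$ are unions of boundedly many points and intervals.
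\item A bounded definable function of $\tau$ has a limit as $\tau\to\infty$. The limit is definable in any parameters.
\item A definable map on an open set is continuous at some point.
\end{itemize}
Tameness is not needed in Section~\ref{sec:ratio}.

The \emph{rank} of a function of two arguments is its rank as a possibly infinite matrix. A bound on the rank says that certain minors vanish, so it survives pointwise limits. The next lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas.

\begin{lemma}[cf.~\cite{GPT}]\label{lem:factor}
Let $K\subseteq\R^A$ consist of polynomials that are nonnegative on $\Rp$.
\begin{enumerate}
\item[(a)] If $K$ has a lift over cones of dimension at most $D$, where $D\ge1$, then $p(x)=\sum_jh_j(p,x)$ on $K\times\Rp$ for finitely many nonnegative functions $h_j$ of rank at most $D$. If the cones are tame, the $h_j$ can be taken to be definable.
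\item[(b)] If $K$ has a lift with $k\times k$ blocks, then $p(x)=\sum_jh_j(p,x)^2$ on $K\times\Rp$ for finitely many semialgebraic functions $h_j$ of rank at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $K$ is nonempty. Let $F=F_1\times\cdots\times F_m$ be the smallest face of $C=\prod_jC_j$ that contains $C\cap L$. Then $L$ meets the relative interior of $F$. For $x\in\Rp$, the linear function $w\mapsto\pi(w)(x)$ is nonnegative on $F\cap L$. By conic duality, it agrees on $L$ with $b_0(x)+\sum_j\langle w_j,b_j(x)\rangle$ for some $b_0(x)\ge0$ and $b_j(x)\in F_j^*$. Choose a preimage $a(p)\in F\cap L$ of each $p\in K$. The functions $b_0(x)$ and $\langle a_j(p),b_j(x)\rangle$ give (a). In the tame case all choices can be made definably.

In (b), $F_j$ consists of the psd matrices with range in a fixed subspace. Compressing $b_j(x)$ to this subspace makes it psd and does not change $\langle a_j(p),b_j(x)\rangle$. This inner product is the sum of the squares of the entries of $a_j(p)^{1/2}b_j(x)^{1/2}$, and each entry has rank at most $k$ as a function of $(p,x)$. Finally, $\sqrt{b_0(x)}$ has rank at most one.
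\end{proof}

Much of what is known about small cones concerns exact representations. Fawzi~\cite{F1} proved that the $3\times3$ psd cone has no SOCP lift. Averkov~\cite{Av} showed that the usual block size for the sos cone cannot be reduced, and Saunderson~\cite{Sa} extended the obstruction to cones without long chains of faces. Both use Ramsey's theorem, as we will. For approximations, Blekherman, Dey, Molinaro and Sun~\cite{BDMS} analyzed the duals of the factor width cones. Fawzi~\cite{F2} and Song and Parrilo~\cite{SP} proved lower bounds on the number of inequalities or blocks needed for a given error relative to the trace. In that setting the error tends to zero as the number of cones grows, whereas our bound does not depend on this number.

The work closest to Section~\ref{sec:largest} is that of Bodirsky, Kummer and Thom~\cite{BKT}, which followed Scheiderer's discovery of convex semialgebraic sets without semidefinite lifts~\cite{Sc}. They proved that the nonnegative polynomials in $\R^A$ have a semidefinite lift if and only if one substitution $x\mapsto x^q$ makes all of them sos. Their proof rescales a polynomial by infinitesimals and evaluates it at the reciprocal point. Both of our main proofs use this idea, with limits in place of infinitesimals. They also relate $k\times k$ blocks to $k$-positive definite functions~\cite[Theorem 2.13]{BKT}, and Theorem~\ref{thm:largest}(a) should be read as a refinement of their results. Working with ranks in place of positive maps is what allows us to treat cones that are not semidefinite.

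The cone that turns out to be largest is not new. On the positive orthant it is the SAGE cone of Chandrasekaran and Shah~\cite{CS}, which is also the cone of sums of nonnegative circuits~\cite{IdW,MCW}. Its connection with binomial squares goes back to Reznick~\cite{R89}, and SOCP lifts for it were given by Averkov~\cite{Av} and by Wang and Magron~\cite{WM}. We prove the converse of these representability results.

\section{Limits on improving SDSOS optimization}\label{sec:main}

\subsection{The diagonal ratio and the near-optimality of factor width}\label{sec:ratio}

Let $z(x)$ be the vector of the $N=\binom{n+d-1}{d}$ monomials of degree $d$ in $n$ variables. For a symmetric matrix $Q$, let $Q^{[t]}$ be $Q$ with its diagonal multiplied by $t$.

\begin{definition}
The \emph{diagonal ratio} of a set $K$ of nonnegative forms of degree $2d$ is
\[
\rho(K)=\inf\{t\ge1:\ z^TQ^{[t]}z\in K\text{ for all }Q\succeq0\}.
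\]
\end{definition}

The sos cone has ratio $1$. We do not require $K$ to be scale-invariant, but the family of test forms $z^TQ^{[t]}z$ is, because rescaling $x$ acts on $Q$ by a diagonal congruence.

Let $2\le k\le N$ and $Q\succeq0$. If we add up all the $k\times k$ principal submatrices of $Q$, padded with zeros, and divide by $\binom{N-2}{k-2}$, we get $Q^{[t]}$ with $t=(N-1)/(k-1)$. This averaging argument is standard (see, e.g.,~\cite{BDMS}). Hence the cone $FW_k$ of forms with a Gram matrix of factor width at most $k$ satisfies
\begin{equation}\label{eq:upper}
\rho(FW_k)\le\frac{N-1}{k-1}.
\end{equation}

\begin{theorem}\label{thm:ratio}
Let $k\ge2$. Let $K$ be a set of nonnegative forms of degree $2d$ in $n\ge2$ variables that has a lift over convex cones of dimension at most $k(k+1)/2$.
\begin{enumerate}
\item[(a)] If $d=1$, then $\rho(K)\ge\dfrac{\lfloor n/2\rfloor}{k-1}$.
\item[(b)] There is a constant $c_d>0$, depending only on $d$, such that $\rho(K)\ge\dfrac{N}{6(k-1)}$ whenever $k\le c_dn$.
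\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first turns a lift into a decomposition on the Boolean cube. Every function $G$ on the subsets of $[n]$ has a unique expansion $G(T)=\sum_{U\subseteq T}c_U$. We call the sets $U$ with $c_U\ne0$ the \emph{terms} of $G$. If $G(T)=p(\one_T)$, the $c_U$ are the coefficients of the multilinear reduction of $p$.

\begin{lemma}\label{lem:cube}
Let $K\subseteq\R^A$ consist of polynomials that are nonnegative on $\Rp$, and suppose that $K$ has a lift over convex cones of dimension at most $D$, where $D\ge1$. If $K$ contains all rescalings of $p$, then $T\mapsto p(\one_T)$ is a finite sum of nonnegative functions with at most $D$ terms each.
\end{lemma}

\begin{proof}
Take the functions $h_j$ of Lemma~\ref{lem:factor}(a) and fix $\theta\in(0,1)$. For $u,v\in\N^n$ with $u\le v$, set
\[
H_j(u,v)=h_j(p_\lambda,x),\qquad\text{where }\lambda_i=\theta^{-u_i},\quad x_i=\theta^{v_i}.
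\]
These numbers are nonnegative and sum to $p(\theta^{v-u})$. They are therefore bounded by the maximum of $p$ on $[0,1]^n$.

Consider the $n$-tuples of pairs $(u_1<v_1),\ldots,(u_n<v_n)$. For $U\subseteq[n]$, let $v|U$ be $v$ with $v_i$ replaced by $u_i$ for each $i\in U$. Color the tuple by the list of integers $\lfloor H_j(u,v|U)/\theta\rfloor$, indexed by $j$ and $U$. There are finitely many colors. By the product Ramsey theorem~\cite[Section 5.1]{GRS}, there are triples $a_i<b_i<c_i$ such that all tuples whose $i$th pair lies in $\{a_i,b_i,c_i\}$ for every $i$ have the same color.

For $S,T\subseteq[n]$ define
\[
u(S)_i=\begin{cases}b_i,&i\in S,\\ a_i,&i\notin S,\end{cases}
\qquad
v(T)_i=\begin{cases}b_i,&i\in T,\\ c_i,&i\notin T,\end{cases}
\qquad
M_j^\theta(S,T)=H_j(u(S),v(T)).
\]
The matrix $M^\theta_j$ is a submatrix of $h_j$, so its rank is at most $D$. We have $u(S)_i=v(T)_i$ exactly when $i\in S\cap T$. Form the tuple whose $i$th pair is $(b_i,c_i)$ for $i\in S\cap T$ and $(u(S)_i,v(T)_i)$ otherwise. The entry of its color with index $(j,S\cap T)$ is $\lfloor M_j^\theta(S,T)/\theta\rfloor$. Hence two entries of $M_j^\theta$ with the same $S\cap T$ differ by less than $\theta$. Also, $\sum_jM_j^\theta(S,T)$ is the value of $p$ at a point whose coordinates equal $1$ on $S\cap T$ and lie in $(0,\theta]$ elsewhere.

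Let $\theta\to0$ along a sequence on which all the matrices converge. The limits have the form $M_j(S,T)=G_j(S\cap T)$, where $G_j\ge0$ and $\sum_jG_j(T)=p(\one_T)$. Let $Z$ be the matrix with $Z(S,U)=1$ if $U\subseteq S$ and $0$ otherwise. It is invertible, and $M_j=Z\Delta_jZ^T$, where $\Delta_j$ is the diagonal matrix of the coefficients of $G_j$. So the number of terms of $G_j$ equals the rank of $M_j$, which is at most $D$. (This last step is familiar from communication complexity~\cite{BdW}.)
\end{proof}

\begin{lemma}\label{lem:color}
Let $k\ge2$, and let $[n]=I\cup J$ be a partition. Suppose that $G(T)=\sum_{U\subseteq T}c_U$ is nonnegative, has at most $k(k+1)/2$ terms, and satisfies $G(\emptyset)=0$. Then
\begin{equation}\label{eq:key}
(k-1)\sum_{i=1}^nc_{\{i\}}+\sum_{i\in I,\,j\in J}c_{\{i,j\}}\ \ge\ 0.
\end{equation}
\end{lemma}

\begin{proof}
Call a term \emph{linear} if it is a singleton, \emph{crossing} if it is a pair with one element in $I$ and one in $J$, and \emph{extra} otherwise. We have $c_{\{i\}}=G(\{i\})\ge0$. If there is no linear term, then $c_{\{i,j\}}=G(\{i,j\})\ge0$ and we are done. So assume that there is one.

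Let $I'\subseteq I$ and $J'\subseteq J$ be the sets of indices that occur in crossing terms. Each extra term contained in $I'\cup J'$ has two elements on the same side of the partition. Choose one such pair for each of these terms and join it by an edge. This gives a graph on $I'$ and a graph on $J'$.

Both graphs can be properly colored with $k-1$ colors. Otherwise one of them has at least $k$ vertices and at least $\binom k2$ edges, since any two classes of an optimal coloring are joined by an edge. Then $G$ has at least $k$ crossing terms, at least $\binom k2$ extra terms and a linear term. This is more than $k(k+1)/2$ terms in all.

Let $I_1,\ldots,I_{k-1}$ and $J_1,\ldots,J_{k-1}$ be the color classes, some of which may be empty. No set $I_r\cup J_s$ contains an extra term. Therefore
\[
0\le\sum_{r,s=1}^{k-1}G(I_r\cup J_s)
=(k-1)\sum_{i\in I'\cup J'}c_{\{i\}}+\sum_{i\in I,\,j\in J}c_{\{i,j\}}.
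\]
The remaining $c_{\{i\}}$ are nonnegative, so \eqref{eq:key} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Suppose that $t\ge1$ and that $z^TQ^{[t]}z\in K$ for all $Q\succeq0$.

(a) Let $s=\lfloor n/2\rfloor$. The set $K$ contains all rescalings of
\[
p(x)=(x_1+\cdots+x_s-x_{s+1}-\cdots-x_{2s})^2+(t-1)\sum_{i=1}^{2s}x_i^2.
\]
Decompose $p(\one_T)$ by Lemma~\ref{lem:cube}. The summands are nonnegative and $p(0)=0$, so each vanishes at $\emptyset$. By Lemma~\ref{lem:color}, each satisfies \eqref{eq:key} with $I=[s]$. That inequality is linear, so their sum satisfies it too. The sum has $2s$ linear terms with coefficient $t$ and $s^2$ crossing terms with coefficient $-2$. Thus $2s(k-1)t\ge2s^2$, as required.

(b) By (a), we may assume that $d\ge2$. Let $s=\lfloor n/(2d)\rfloor$, and split the variables as $(x,y)$ with $x\in\R^{2s}$. Let $w_1(y),\ldots,w_M(y)$ be the monomials of degree $d-1$ in $y$, so that $M=\binom{n-2s+d-2}{d-1}$. Set
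\[
K'=\{M^{-2}p(x,1,\ldots,1):\ p\in K,\ p\text{ is homogeneous of degree $2$ in }x\}.
\]
This is a set of nonnegative quadratic forms. It is a linear image of a linear section of $K$, so it has a lift over the same cones.

Given a $2s\times2s$ matrix $Q'\succeq0$, let $Q$ have the entry $Q'_{ij}$ in position $(x_iw_a,x_jw_b)$ for all $a,b$, and zeros elsewhere. Then $Q\succeq0$. The element of $K'$ that comes from $z^TQ^{[t]}z$ is the matrix $Q'$ with its diagonal multiplied by $1+(t-1)/M$. Part (a) gives $1+(t-1)/M\ge s/(k-1)$, and hence
\[
t\ge\frac{sM}{k-1}\Big(1-\frac{k-1}{s}\Big).
\]
As $n\to\infty$, we have $sM/N\to\frac12(1-\frac1d)^{d-1}>\frac1{2e}>\frac2{11}$. If $c_d$ is small enough, then $2\le k\le c_dn$ forces $s\ge1$, $sM/N\ge2/11$ and $(k-1)/s\le1/12$. This gives $t\ge N/(6(k-1))$.
\end{proof}

\subsection{The largest scale-invariant cones}\label{sec:largest}

We now ask exactly which polynomials can be certified independently of the units.

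\begin{definition}
For integers $k,q\ge1$, let $\Sigma^+_{k,q}(A)$ be the set of $p\in\R^A$ such that $p(x_1^q,\ldots,x_n^q)$ is a sum of squares of polynomials with at most $k$ monomials each. Let $\Sigma_{k,q}(A)$ be the set of $p$ such that $p(\varepsilon x)\in\Sigma^+_{k,q}(A)$ for all $\varepsilon\in\{\pm1\}^n$.
\end{definition}

Both sets are scale-invariant convex cones. Both have lifts with $k\times k$ blocks, through Gram matrices of factor width at most $k$. The members of the first are nonnegative on $\Rp$, and those of the second on $\R^n$.

For $k=2$, one value of $q$ is enough. This is essentially known~\cite{R89,CS,Av,WM}, and we include a short proof. It uses the fact that a function $\psi:A\to\R$ extends to a convex function on $\R^n$ if $\psi(\beta)\le\sum_\alpha\mu_\alpha\psi(\alpha)$ whenever $\beta=\sum_\alpha\mu_\alpha\alpha$ is a convex combination within $A$. Indeed, $\psi$ then agrees with its lower convex envelope, which is a maximum of finitely many affine functions.

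\begin{proposition}\label{prop:sage}
There is an integer $q(A)$ such that the following are equivalent for $p=\sum_{\alpha\in A}c_\alpha x^\alpha$:
\begin{enumerate}
\item[(i)] $p\in\Sigma^+_{2,q(A)}(A)$;
\item[(ii)] $p\in\Sigma^+_{2,q}(A)$ for some $q$;
\item[(iii)] $\sum_\alpha c_\alpha e^{\varphi(\alpha)}\ge0$ for every convex function $\varphi:\R^n\to\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (i) implies (ii). The linear functional $x^\gamma\mapsto e^{\varphi(\gamma/q)}$ is nonnegative on squares of binomials, by the convexity of $\varphi$. So (ii) implies (iii).

For each $\beta\in A$, the probability vectors $\mu$ on $A$ with mean $\beta$ form a rational polytope. Let $r$ be a common denominator for the vertices of all these polytopes, and set $q(A)=2r$. For $m\in\N^A$ with $\sum_\alpha m_\alpha=r$, put $\gamma(m)=\sum_\alpha m_\alpha\alpha$. Let $\Gamma$ be the set of these points. Let $\mathcal C$ be the convex cone generated by the monomials $x^{2\gamma}$ with $\gamma\in\Gamma$ and the squares $(ax^\gamma+bx^{\gamma'})^2$ with $\gamma,\gamma',(\gamma+\gamma')/2\in\Gamma$. It is closed, being a finite sum of closed cones of nonnegative polynomials. Assuming (iii), we show that $p(x^{2r})\in\mathcal C$.

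Let $y_\gamma$ denote the value of a functional at $x^{2\gamma}$. The dual cone $\mathcal C^*$ is given by $y\ge0$ and $y_{(\gamma+\gamma')/2}^2\le y_\gamma y_{\gamma'}$. It contains the all-ones vector, so its strictly positive elements are dense in it. Take such an element $y$, and define
\[
\delta(m)=\log y_{\gamma(m)}-\sum_\alpha\frac{m_\alpha}{r}\log y_{r\alpha}.
\]
Among the maximizers of $\delta$, choose $m$ with $\sum_\alpha m_\alpha^2$ largest. Suppose that two entries $m_\alpha,m_\beta$ are positive. Then $\delta(m)$ is at most the average of $\delta$ at the two points $m\pm(e_\alpha-e_\beta)$. Both are then maximizers, and one has a larger sum of squares, a contradiction. So $m=re_\alpha$ for some $\alpha$, and $\max\delta=0$.

It follows that $\psi(\alpha)=\log y_{r\alpha}$ satisfies $\psi(\beta)\le\sum_\alpha\mu_\alpha\psi(\alpha)$ at every vertex $\mu$ of each polytope, and hence on the whole polytope. Thus $\psi$ extends to a convex function, and (iii) gives $\sum_\alpha c_\alpha y_{r\alpha}\ge0$. By duality, $p(x^{2r})\in\mathcal C$.
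\end{proof}

We write $W^+(A)=\Sigma^+_{2,q(A)}(A)$ and $W(A)=\Sigma_{2,q(A)}(A)$. Condition (iii) is the dual description of the SAGE cone~\cite{CS,MCW}, so $W^+(A)$ is that cone.

\begin{definition}
A set $K$ \emph{contains $p$ in a positive fraction of units} if
\[
\limsup_{R\to\infty}\ (2R)^{-n}\operatorname{vol}\{u\in[-R,R]^n:\ p(e^ux)\in K\}>0.
\]
\end{definition}

A scale-invariant set contains each of its members in a positive fraction of units.

\begin{theorem}\label{thm:largest}
Let $K\subseteq\R^A$ consist of polynomials that are nonnegative on $\R^n$.
\begin{enumerate}
\item[(a)] Suppose that $K$ has a lift with $k\times k$ blocks. If $K$ contains $p$ in a positive fraction of units, then $p\in\Sigma_{k,q}(A)$ for some $q$. If $K$ is scale-invariant, then $K\subseteq\Sigma_{k,q}(A)$ for a single $q$.
\item[(b)] Suppose that $K$ has a lift over tame cones of dimension at most three. If $K$ contains $p$ in a positive fraction of units, then $p\in W(A)$. In particular, $W(A)$ is the largest scale-invariant set of nonnegative polynomials in $\R^A$ with such a lift.
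\end{enumerate}
For polynomials that are only nonnegative on $\Rp$, the same holds with $\Sigma^+_{k,q}(A)$ and $W^+(A)$.
\end{theorem}

We first show that the summands in Lemma~\ref{lem:factor}, evaluated at $(p_\lambda,x)$, can be made to depend on the product $\lambda x$ alone. We then identify the resulting functions.

\begin{lemma}\label{lem:limit}
Let $\Lambda\subseteq\Rp$ be definable, and suppose that $\log\Lambda$ has positive upper density in the cubes $[-R,R]^n$. Let $h=(h_1,\ldots,h_r)$ be a definable map on $\Lambda\times\Rp$ whose components have rank at most $D$. Suppose that for each $y\in\Rp$ the set
\[
B(y)=\{h(\lambda,x):\ \lambda\in\Lambda,\ \lambda x=y\}
\]
is bounded. Then there is a definable map $g=(g_1,\ldots,g_r)$ on $\Rp$ such that $g(y)\in\overline{B(y)}$ for all $y$, and the rescalings of each $g_j$ span a space of dimension at most $D$.
\end{lemma}

\begin{proof}
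Fix $\tau>1$. Let $\Lambda_0=\Lambda$. Let $\Lambda_i$ be the set of points that stay in $\Lambda_{i-1}$ when their $i$th coordinate is multiplied by any number in $[1/\tau,\tau]$. Each line parallel to the $i$th axis meets the definable set $\Lambda_{i-1}$ in boundedly many points and intervals. Hence $\log(\Lambda_{i-1}\setminus\Lambda_i)$ has volume $O(R^{n-1})$ in $[-R,R]^n$. It follows that $\Lambda_n$ is nonempty. So we can choose, definably in $\tau$, a point $\gamma(\tau)$ with $\gamma(\tau)\,[1/\tau,\tau]^n\subseteq\Lambda$.

Let $\sigma_i(\tau)$ be the vector with $i$th entry $\tau$ and all other entries $1$. For all $\lambda,x\in\Rp$ define
\begin{align*}
h^0(\lambda,x)&=\lim_{\tau\to\infty}h\big(\gamma(\tau)\lambda,\ x/\gamma(\tau)\big),\\
h^i(\lambda,x)&=\lim_{\tau\to\infty}h^{i-1}\big(\sigma_i(\tau)\lambda,\ x/\sigma_i(\tau)\big),\qquad i=1,\ldots,n.
\end{align*}
In the first line, $\gamma(\tau)\lambda\in\Lambda$ for all large $\tau$. The product of the two arguments is always $\lambda x$, so all values lie in the compact set $\overline{B(\lambda x)}$. Thus the limits exist, are definable, and have components of rank at most $D$.

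The map $h^i$ does not change when $\lambda_i$ is multiplied and $x_i$ is divided by the same positive number. Later limits preserve this property. Hence $h^n(\lambda,x)=g(\lambda x)$, where $g(y)=h^n(\one_{[n]},y)$. The rows of $h_j^n$ are the rescalings of $g_j$, which gives the bound on the dimension.
\end{proof}

The next lemma is the classical description of finite-dimensional translation-invariant spaces of functions, together with the restrictions that definability imposes.

\begin{lemma}\label{lem:exp}
Let $g:\Rp\to\R$ be definable, and suppose that its rescalings span a space $V$ of dimension at most $D$. Then
\[
g(e^u)=\sum_\alpha P_\alpha(u)\,e^{\langle\alpha,u\rangle},
\qquad\sum_\alpha(1+\deg P_\alpha)\le D,
\]
for distinct $\alpha\in\R^n$ and nonzero real polynomials $P_\alpha$. If $g$ is semialgebraic, then every $\alpha$ is rational and every $P_\alpha$ is constant.
\end{lemma}

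\begin{proof}
Every element of $V$ is definable. The operators $(T_uv)(x)=v(e^ux)$ form a representation of the additive group $\R^n$ on $V$. Use evaluations at suitable points as coordinates on $V$. The entries of $T_u$ are then definable functions of $e^u$. So $u\mapsto T_u$ is continuous at some point, and therefore everywhere. Hence $T_u=\exp(\sum_iu_iX_i)$ for commuting operators $X_i$.

Split $V\otimes\mathbb C$ into joint generalized eigenspaces $V_\alpha$, where $\alpha\in\mathbb C^n$. Since $v(e^u)=(T_uv)(\one_{[n]})$, the elements of $V_\alpha$ have the form $P(u)e^{\langle\alpha,u\rangle}$. The operator $X_i-\alpha_i$ differentiates $P$ with respect to $u_i$. So if $P\ne0$, then $V_\alpha$ has dimension at least $1+\deg P$ and contains $e^{\langle\alpha,u\rangle}$. If some $\alpha_i$ were not real, the imaginary part of this function would have an infinite discrete set of zeros on the $u_i$ axis. This is impossible for an element of $V$. Decomposing $g$ along the $V_\alpha$ proves the first claim.

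If $g$ is semialgebraic, so is $x^\alpha\in V$, and $\alpha$ is rational. If $P_\alpha$ were not constant, $V$ would contain $x^\alpha$ times a nonconstant affine function of $\log x$. But the logarithm is not semialgebraic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:largest}]
It is enough to prove the version for $\Rp$. The version for $\R^n$ follows by applying it after each substitution $x\mapsto\varepsilon x$ and taking a common multiple of the values of $q$. Let $\Lambda=\{\lambda:p_\lambda\in K\}$.

(a) Lemma~\ref{lem:factor}(b) gives $p(\lambda x)=\sum_jh_j(p_\lambda,x)^2$ on $\Lambda\times\Rp$. This identity makes the sets $B(y)$ bounded, and it persists on their closures. By Lemmas~\ref{lem:limit} and~\ref{lem:exp}, $p=\sum_jg_j^2$ on $\Rp$, where each $g_j$ is a combination of at most $k$ monomials with rational exponents. Let $q$ be a common denominator. Then $p(x^q)$ is the sum of the squares of the Laurent polynomials $g_j(x^q)$. Their exponents lie in half the Newton polytope of $p(x^q)$~\cite{R78}, so they are polynomials.

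If $K$ is scale-invariant, then $\Lambda=\Rp$ for every $p\in K$, and we can take $\gamma(\tau)=\one_{[n]}$ in the proof of Lemma~\ref{lem:limit}. The functions $g_j$ are then semialgebraic jointly in $p$ and $x$. Consider the operator that doubles $x_i$, acting on the span of the rescalings of $g_j$. Its eigenvalues are the numbers $2^{\alpha_i}$, where $\alpha$ is an exponent of $g_j$. Every element of the span is a combination of $k$ rescalings, so the set of all these eigenvalues, as $p,i,j$ vary, is a semialgebraic subset of $\R$. It is countable, and therefore finite. Only finitely many exponents occur, and one $q$ serves for all $p\in K$.

(b) Lemmas~\ref{lem:factor}(a), \ref{lem:limit} and~\ref{lem:exp} give $p=\sum_jg_j$ on $\Rp$, where each $g_j$ is nonnegative and has the form in Lemma~\ref{lem:exp} with $D=3$. For any function $g(e^u)=\sum_\alpha P_\alpha(u)e^{\langle\alpha,u\rangle}$ and any smooth function $E$ on $\R^n$, define
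\[
[g,E]=\sum_\alpha\big(P_\alpha(\partial)E\big)(\alpha).
\]
This is well defined and bilinear, since $g$ determines the $P_\alpha$. We claim that $[g_j,e^\varphi]\ge0$ for every smooth convex $\varphi$. Summing over $j$ then gives condition (iii) of Proposition~\ref{prop:sage} for smooth $\varphi$, and mollification gives it for all convex $\varphi$.

Let $g$ be a nonzero $g_j$. It has an exponent $\beta$ with two properties: $P_\alpha$ is a positive constant for every other exponent $\alpha$, and $P_\beta$ has degree at most two with a psd quadratic part. To see this, consider the three possible cases.
\begin{itemize}
\item All $P_\alpha$ are constant. There are at most three exponents, so at most one is not a vertex of their convex hull. The coefficients at the vertices are positive because $g\ge0$.
\item Some $P_\beta$ has degree one. There is at most one other exponent, and its coefficient is constant. This constant is positive because $P_\beta$ takes negative values.
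\item Some $P_\beta$ has degree two. There is no other exponent, so $P_\beta\ge0$ and its quadratic part is psd.
\end{itemize}

Let $\ell(\alpha)=c+\langle u_0,\alpha\rangle$ be the tangent to $\varphi$ at $\beta$, and put $E=e^\varphi-e^\ell$. Then $E\ge0$ and $E(\beta)=0$. So the gradient of $E$ vanishes at $\beta$, and its Hessian there is psd. The two properties of $\beta$ now give $[g,E]\ge0$. Since $[g,e^\ell]=e^cg(e^{u_0})\ge0$, the claim follows.
\end{proof}

\section{Examples and applications}\label{sec:apps}

\subsection{Copositive and semidefinite programming}

Let $A=\{e_i+e_j:i,j\in[n]\}$, and write $W_n^+$ and $W_n$ for $W^+(A)$ and $W(A)$. For a symmetric matrix $Q$, let $Q^-$ be obtained by replacing its positive off-diagonal entries by zero.

\begin{proposition}\label{prop:quad}
The following are equivalent: (i) $Q\in W_n^+$; (ii) $Q^-\succeq0$; (iii) $Q$ is the sum of an sdd matrix and an entrywise nonnegative matrix.
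\end{proposition}

\begin{proof}
Assume (i), and take $w\in\Rp$ and $0<\eta<1$. Define $e^{\psi(e_i+e_j)}$ to be $\eta w_iw_j$ if $i\ne j$ and $Q_{ij}>0$, and $w_iw_j$ otherwise. A convex combination within $A$ that equals $e_i+e_j$ can involve only this point, $2e_i$ and $2e_j$. So $\psi$ extends to a convex function. Applying Proposition~\ref{prop:sage} and letting $\eta\to0$, we get $w^TQ^-w\ge0$. Since $v^TQ^-v\ge|v|^TQ^-|v|$ for all $v$, (ii) follows.

A psd matrix with nonpositive off-diagonal entries is sdd, as one sees by scaling each irreducible block by its Perron vector. So (ii) implies (iii). Under (iii), the form $\sum_{i,j}Q_{ij}x_i^2x_j^2$ is sdsos, which gives (i).
\end{proof}

The cone in (iii) is the approximation of the copositive cone that is used for options pricing in~\cite[Section 4.4]{AM}. By Theorem~\ref{thm:largest}(b), it contains every scale-invariant set of copositive matrices that second order, exponential and power cones can describe.

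For the psd cone, the largest such set is
\begin{equation}\label{eq:Wn}
W_n=\{Q:\ (EQE)^-\succeq0\text{ for every diagonal matrix $E$ with entries }\pm1\}.
\end{equation}
This answers the opening question. The matrix $Q$ of \eqref{eq:toy} has diagonal entries $1+a$ and off-diagonal entries $1$. If $E\ne\pm I$, the negative entries of $EQE$ off the diagonal form a path with two edges. The least eigenvalue of $(EQE)^-$ is then $1+a-\sqrt2$. So the threshold is $a=\sqrt2-1$.

Theorem~\ref{thm:ratio} also limits outer approximations, such as those used for sparse PCA in~\cite{AM}. Suppose that $K$ contains the $n\times n$ psd cone and has a lift over cones of dimension at most $k(k+1)/2$. If $1\le t<\lfloor n/2\rfloor/(k-1)$, then $X^{[t]}$ fails to be psd for some $X\in K$. Otherwise the set $\{X^{[t]}:X\in K\}$ would contradict the theorem.

\subsection{Sparse nonnegative polynomials}

Let $P(A)$ and $P^+(A)$ be the cones of polynomials in $\R^A$ that are nonnegative on $\R^n$ and on $\Rp$. Both are scale-invariant, so Theorem~\ref{thm:largest} gives the following.

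\begin{corollary}
The cone $P(A)$ has a lift with $k\times k$ blocks if and only if $P(A)=\Sigma_{k,q}(A)$ for some $q$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $P(A)$ has an SOCP lift;
\item[(ii)] $P(A)$ has a lift over tame cones of dimension at most three;
\item[(iii)] $P(A)=W(A)$.
\end{enumerate}
The same holds for $P^+(A)$, with $\Sigma^+_{k,q}(A)$ and $W^+(A)$.
\end{corollary}

The supports on which the SAGE certificate is exact have been studied in~\cite{MCW} and, for generic supports, characterized in~\cite{FdW}. Among integer supports, they are precisely those on which SOCP can express nonnegativity on the orthant at all.

\subsection{The r-dsos and r-sdsos hierarchies}

The $r$-dsos and $r$-sdsos cones of~\cite{AM} use the multiplier $(\sum_ix_i^2)^r$. For fixed $r$ they have LP and SOCP lifts respectively, and they are not scale-invariant. Theorem~\ref{thm:largest} shows that much of their power depends on the choice of units. For each fixed $r$, a polynomial outside $W(A)$ is $r$-sdsos only for a set of logarithmic rescalings of density zero. The case $k=1$ gives the same conclusion for the $r$-dsos test and every polynomial that is not a nonnegative combination of even monomials. For example, the Motzkin form is $2$-dsos~\cite{AM}, but no fixed LP certifies it in a positive fraction of units.

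\subsection{Large semidefinite blocks}

Theorem~\ref{thm:ratio}(b) requires $k\le c_dn$. For semidefinite blocks this restriction can be removed, at the price of a constant that depends on the degree.

\begin{proposition}\label{prop:large}
Let $k\ge2$ and $n\ge2d$. If a set $K$ of nonnegative forms of degree $2d$ in $n$ variables has a lift with $k\times k$ blocks, then
\[
\rho(K)\ge\frac1{k-1}\binom{\lfloor n/2\rfloor}{d}.
\]
\end{proposition}

For fixed $d$ and $n\to\infty$, this is within a factor $2^d+o(1)$ of \eqref{eq:upper}, for all $2\le k\le N$.

\begin{proof}
Suppose that $K$ contains $z^TQ^{[t]}z$ for all $Q\succeq0$. Take two disjoint sets of $\lfloor n/2\rfloor$ indices, and let $\mathcal A$ and $\mathcal B$ be their families of $d$-element subsets. Put $M=|\mathcal A|=|\mathcal B|$ and $x_S=\prod_{i\in S}x_i$. Then $K$ contains all rescalings of
\[
p=\Big(\sum_{S\in\mathcal A}x_S-\sum_{T\in\mathcal B}x_T\Big)^2+(t-1)\sum_{S\in\mathcal A\cup\mathcal B}x_S^2.
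\]
By Theorem~\ref{thm:largest}(a), some $p(x^q)$ is a sum of squares of polynomials $g$ with at most $k$ monomials. Their exponents lie in the convex hull of the points $q\one_S$ with $S\in\mathcal A\cup\mathcal B$.

Fix one such $g$. The value $g_S=g(\one_S)$ is the coefficient of $x_S^q$ in $g$. For $S\in\mathcal A$ and $T\in\mathcal B$, the only members of $\mathcal A\cup\mathcal B$ inside $S\cup T$ are $S$ and $T$. So only exponents on the segment from $q\one_S$ to $q\one_T$ contribute to $g(\one_{S\cup T})$. Put
\[
\Delta_{ST}=g(\one_{S\cup T})^2-g_S^2-g_T^2\ \ge\ -g_S^2-g_T^2.
\]
If $\Delta_{ST}\ne0$, then either $g$ has an exponent in the open segment or $g_Sg_T\ne0$. A member $S\in\mathcal A\cup\mathcal B$ with $g_S\ne0$ thus belongs to at most $k-1$ pairs with nonzero $\Delta$, because each such pair accounts for a different monomial of $g$ other than $x_S^q$. Therefore
\[
(k-1)\sum_{S\in\mathcal A\cup\mathcal B}g_S^2+\sum_{S\in\mathcal A,\,T\in\mathcal B}\Delta_{ST}\ge0.
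\]
Now sum over $g$, and use $p(\one_S)=t$ and $p(\one_{S\cup T})=2(t-1)$. This gives $2M(k-1)t-2M^2\ge0$.
\end{proof}

\section{An improvement on SDSOS optimization that attains the bound}\label{sec:improve}

For matrices and $k=2$, there is a factor of about two between \eqref{eq:upper} and Theorem~\ref{thm:ratio}(a). The lower bound is the right one. It can be approached with a program that is larger than the sdd program by only a constant factor.

\begin{theorem}\label{thm:attain}
\begin{enumerate}
\item[(a)] For $n\ge2$ we have $\rho(W_n)\le n/2$. For even $n$, the least diagonal ratio of a set of $n\times n$ psd matrices with an SOCP lift is therefore exactly $n/2$.
\item[(b)] For every $\eta>0$ and all sufficiently large $n$, there is a cone of $n\times n$ psd matrices with diagonal ratio at most $(1+\eta)n/2$ that has a lift with $O_\eta(n^2)$ blocks of order at most two.
\end{enumerate}
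\end{theorem}

\begin{proof}
(a) Let $Q\succeq0$. Each $EQE$ is also psd, so by \eqref{eq:Wn} it suffices to show that $(Q^{[n/2]})^-\succeq0$. This matrix has nonpositive off-diagonal entries, so we need only test vectors $w\ge0$. For these,
\[
\sum_{i,j}\max(-Q_{ij},0)\,w_iw_j
=\frac12\sum_{i,j}(|Q_{ij}|-Q_{ij})\,w_iw_j
\le\frac12\Big(\sum_i\sqrt{Q_{ii}}\,w_i\Big)^2
\le\frac n2\sum_iQ_{ii}w_i^2,
\]
which is the required inequality. The matching lower bound is Theorem~\ref{thm:ratio}(a).

(b) Fix $r\ge2$ with $r/(r-1)<1+\eta$. By Wilson's theorem~\cite{Wilson}, for all large $n\equiv1\pmod{r(r-1)}$ there is a family of $r$-element subsets of $[n]$ that covers each pair exactly once. It has $O(n^2)$ members, and each index lies in $(n-1)/(r-1)$ of them. Let $K$ be the sum of copies of $W_r$, one on each of the corresponding principal submatrices. The size of a lift of $W_r$ depends only on $r$.

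Given $Q\succeq0$, multiply the diagonal of each of these submatrices of $Q$ by $r/2$. The results lie in $W_r$ by (a). They add up to $Q^{[t]}$ with $t=r(n-1)/(2(r-1))$. For other values of $n$, pad $Q$ with fewer than $r(r-1)$ zero rows and columns.
\end{proof}

\section{Conclusions}\label{sec:concl}

When a fixed certificate must work at all scales, the cones proposed in~\cite{AM} are close to the best possible. For matrices, factor width $k$ has a diagonal ratio within a factor of two of the best that can be achieved with convex cones of the same dimension, in any number. For a given support, sdsos decompositions with sign changes and a power substitution capture every scale-invariant certificate built from tame three-dimensional cones.

Several questions remain open. For $k\ge3$ we do not know the best constant in Theorem~\ref{thm:ratio}(a). We do not know whether Proposition~\ref{prop:large} extends to arbitrary cones of dimension $k(k+1)/2$. Our arguments also give no useful estimate of how many cones are needed to beat SDSOS on a large but bounded range of scales.

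\end{document}
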